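# Almost linear learnability of first-order formulas of fixed quantifier rank over monadically dependent and stable classes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that a learner knows a structure, such as a database, and has to identify a relation defined in it by an unknown first-order formula with parameters. Maass and Turán [19] call a class of formulas *easy* if the number of examples or queries needed can be bounded independently of the structure. They proved two results of this kind. Quantifier free unary formulas of bounded size in conjunctive normal form are easy for equivalence queries. Formulas of bounded size over unary predicates and one unary function are easy for PAC learning, with a very large bound obtained from Ramsey's theorem.

The range of easiness is now well understood. The PAC result was extended to trees and similar structures by Grohe and Turán [16], and to nowhere dense classes by Adler and Adler [1] (see also [20]). Chase and Freitag [7] identified the connection between mistake bounds and *stability*. By a theorem of Braunfeld and Laskowski [6], the hereditary classes of relational structures on which every formula is easy for PAC learning are exactly the *monadically dependent* ones. For equivalence queries with arbitrary hypotheses they are the *monadically stable* ones.

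These results treat the formula as fixed. Efficient learning, however, requires a bound that is *polynomial in the size of the target*. Such bounds are known for particular structures, such as the real field [15]. We know of none in the literature even for nowhere dense classes. Does easiness imply polynomial learnability?

In this paper it is shown that, for hereditary classes in a finite relational language and for each fixed quantifier rank, it implies *almost linear* learnability. Thus in both learning models there is a gap. Either a single formula already fails to be easy, or the formulas of size $s$ and rank $q$ over $n$ variables can be learned from

$$O(s^{1+\varepsilon}+s\log n)$$

examples (at fixed accuracy and confidence) or queries, for every $\varepsilon>0$. The constant depends only on the class, on $q$ and on $\varepsilon$. Examples in Section 2 show that neither term can be improved in general and that the rank must be fixed. The constants are not explicit, and no claim is made about running time.

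In Section 3 it is shown that the $m$-tuples of a monadically dependent class, of any fixed arity, realize only $2^{O(m^{1+\varepsilon})}$ types of rank $q$. Two earlier results are closest to this, both for graphs. The almost linear neighborhood complexity proved by Dreier, Mählmann, McCarty, Pilipczuk and Toruńczyk [10] gives the case $q=0$. Dreier, Mählmann and Toruńczyk [11] show that tuples of *fixed length* have polynomially many types of rank $q$ over a finite set. For learning, the length has to grow with the formula.

In Section 4 the count of types is used to prove the bound for PAC learning over monadically dependent classes.

In Section 5 the bound is proved for equivalence queries over monadically stable classes. Each query is a majority vote of polynomially many concepts of the class being learned. Counting types is not enough here, as counterexamples are chosen adaptively. We show that each parameter of the target accounts for only a bounded number of informative elements among them.

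## 2 Preliminaries

Throughout, $\mathcal L$ is a finite relational language with equality and $\mathcal K$ is a class of $\mathcal L$-structures, finite or infinite. A class of finite structures is *hereditary* if it is closed under isomorphisms and substructures.

A formula $\varphi(\mathbf x;\mathbf y)$ has *variables* $\mathbf x=(x_1,\dots,x_n)$ and *parameters* $\mathbf y$. Each tuple $\mathbf b$ in a structure $M$ gives a *concept* $\{\mathbf a\in M^n: M\models\varphi(\mathbf a;\mathbf b)\}$. The concepts given by the formulas in a set $\Phi$ form the class $\mathcal C_\Phi(M)$.

The *size* of a formula is its number of symbols, and its *rank* is the nesting depth of its quantifiers. For $n,s\ge2$, let $\Phi_{n,s,q}$ consist of the formulas of size at most $s$ and rank at most $q$, with variables among $x_1,\dots,x_n$ and any number of parameters. Up to renaming parameters and bound variables, there are $2^{O(s\log(ns))}$ of them.

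For a finite set $A\subseteq M$, the *$q$-type of $\mathbf a$ over $A$* is the set of formulas of rank at most $q$, with any number of elements of $A$ as constants, that $\mathbf a$ satisfies. Equality of these types is written $\mathbf a\equiv^q_A\mathbf a'$, and $A$ is omitted if empty. Within one structure we identify a type with the set of tuples realizing it. This set is defined by a single formula of rank at most $q$ over $A$. By the Fraïssé–Ehrenfeucht theorem, $\mathbf a\equiv_A^{q+1}\mathbf a'$ iff the extensions of $\mathbf a$ and of $\mathbf a'$ by one element realize the same $q$-types over $A$.

The *VC-dimension* $VC(\mathcal C)$ is the largest size of a set of instances on which $\mathcal C$ induces all subsets. The *dual VC-dimension* $VC^*(\mathcal C)$ is defined by exchanging instances and concepts. Under the usual measurability conditions, PAC learning with error $\alpha$ and failure probability $\beta$ is achieved by any consistent hypothesis from $\mathcal C$ after

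$$O\Big(\frac1\alpha\log\frac1\beta+\frac{VC(\mathcal C)}\alpha\log\frac1\alpha\Big)$$

examples, and $\Omega(VC(\mathcal C))$ examples are necessary for small fixed $\alpha,\beta$ [4].

An *equivalence query* proposes a set of instances. The reply is either that this is the target, or an instance on which the two differ. In [19] the proposed set has to belong to $\mathcal C$. Here we allow majority votes of members of $\mathcal C$.

An *instance tree* is a complete binary tree whose inner nodes are labelled by instances. A concept determines a path from the root, turning right exactly at the labels it contains. Let $\pi_t(\mathcal C)$ be the largest number of leaves reached by $\mathcal C$ in a tree of depth $t$ (see Bhaskar [3]). The *Littlestone dimension* of a nonempty class is the largest $t$ with $\pi_t(\mathcal C)=2^t$. It is at least $VC(\mathcal C)$, and it bounds the number of equivalence queries from below, whatever hypotheses are allowed [18].

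The class $\mathcal K$ is *monadically dependent* if, in every expansion by unary predicates of a model of its first-order theory $Th(\mathcal K)$, every formula defines a concept class of finite VC-dimension. It is *monadically stable* if the same holds for the Littlestone dimension. These notions go back to Baldwin and Shelah [2]. Nowhere dense classes are monadically stable [1, 6]. So is the class of structures with unary predicates and the graph of one unary function, which is the case treated in [19].

A *coloring* is an expansion by finitely many unary predicates, and a *colored formula* is one that may use them. By compactness, the dimension in the above definitions is bounded, for each colored formula, uniformly over all colorings of members of $\mathcal K$. The colorings by a fixed set of predicates again form a monadically dependent or stable class, respectively.

Constants in $O(\cdot)$ may depend on $\mathcal K$, on fixed ranks and formulas, and on the small exponents $\varepsilon,\delta$. They never depend on the structure or its coloring. We use the following known results.

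**Lemma 1** (Braunfeld and Laskowski [6, Theorem 1.1]) *Let $\mathcal K$ be hereditary. If every $\mathcal L$-formula has bounded VC-dimension over $\mathcal K$, then $\mathcal K$ is monadically dependent. If every $\mathcal L$-formula has bounded Littlestone dimension over $\mathcal K$, then $\mathcal K$ is monadically stable.* □

**Lemma 2** (Eshel and Kaplan [13, Theorem 14]) *Let $\chi(\mathbf z;\mathbf u)$ have bounded VC-dimension over a class of structures. Then there is a formula $\chi^\#(\mathbf u;\mathbf t)$ with the following property. For every structure in the class, every finite subset $A$ with $|A|\ge2$ and every tuple $\mathbf c$, there is a tuple $\mathbf t$ from $A$ such that $\chi(\mathbf c;\mathbf u)\leftrightarrow\chi^\#(\mathbf u;\mathbf t)$ holds for all $\mathbf u$ from $A$.* □

**Lemma 3** ([10, Theorem 2]) *Let $\mathcal K$ be monadically dependent, let $\gamma(u,v)$ be a colored formula with two free variables, and let $\varepsilon>0$. For every coloring $M$ of a member of $\mathcal K$ and every finite nonempty $A\subseteq M$, there are $O(|A|^{1+\varepsilon})$ sets of the form $\{a\in A:M\models\gamma(a,b)\}$, $b\in M$.* □

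In [10] this is stated for neighborhoods in monadically dependent graph classes. The above form follows by applying it to the bipartite graphs that $\gamma$ defines between $A$ and finite subsets of $M\setminus A$.

We close this section with three examples that delimit the possible results.

First, the term $s\log n$ is needed in every structure with two elements. The disjunctions of $\ell$ of the atoms $x_i=x_n$ have VC-dimension at least $\ell\lfloor\log_2((n-1)/\ell)\rfloor$ [18].

Second, $s^{1+\varepsilon}$ cannot be replaced by $s\,g(s)$ for any one function $g(s)=s^{o(1)}$. For $j\ge3$ and all large $\ell$, the standard probabilistic construction gives a graph $H_j$ on $\{1,\dots,\ell\}$ with girth greater than $j$ and at least $\ell^{1+1/j}$ edges. Let $M_j$ be the disjoint union of all spanning subgraphs of $H_j$. As the girth tends to infinity, the class of the $M_j$ is nowhere dense, however $\ell=\ell_j$ is chosen. Consider the formula

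$$\exists u\exists v\,(E(u,v)\wedge\sigma(u)\wedge\sigma(v)),\qquad \sigma(u):=\bigvee_{i=1}^{\ell}(x_i=x_{\ell+1}\wedge u=y_i).$$

It has rank 2 and size $O(\ell)$. Represent an edge $ii'$ of $H_j$ by an instance in which, among $x_1,\dots,x_\ell$, exactly $x_i$ and $x_{i'}$ equal $x_{\ell+1}$. If $\mathbf y$ lists the vertices of the copy of a subgraph $F$, then this instance is positive iff $ii'$ is an edge of $F$. So the VC-dimension is at least $\ell^{1+1/j}$, and it remains to let $\ell_j$ grow fast enough.

Third, the rank must be fixed, even for one unary function $f$ and one unary predicate $P$. Consider

$$\exists z\Big(f^h(z)=y\wedge\bigwedge_{i<h}\big(P(f^i(z))\leftrightarrow P(f^i(x))\big)\Big).$$

Quantifying the intermediate values turns this into a relational formula of size $O(h)$. For each binary word of length $h$, take an instance whose iterates spell that word. For each set of words, take a parameter entered by one path spelling each word in the set. The VC-dimension is then at least $2^h$.

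## 3 Long tuples in monadically dependent classes have few types

**Theorem 4** *Let $\mathcal K$ be monadically dependent. For every $q$ and $\varepsilon>0$, the $m$-tuples in all members of $\mathcal K$ together realize $2^{O(m^{1+\varepsilon})}$ different $q$-types.*

**Proof.** We will surround a tuple by a set of almost linear size that supplies witnesses for all quantifiers, and then count the structures on such sets. Each step needs a lemma.

The first lemma extends to higher ranks the proof of Lemma 3 given by Duron, Mählmann and Toruńczyk [12]. Naming types by Lemma 2, and isolating a name one coordinate at a time, are their ideas.

**Lemma 5** *For every $q$ and $\varepsilon>0$, the elements of any $M\in\mathcal K$ realize $O((|A|+1)^{1+\varepsilon})$ different $q$-types over any finite $A\subseteq M$.*

**Proof of the lemma.** We may assume $|A|\ge2$, and we add $A$ as a color. We claim that for all $q$ and $k$ there is a colored formula $\theta_{q,k}(\mathbf z;\mathbf t)$, independent of $M$ and $A$, whose nonempty instances with $\mathbf t$ from $A$ are exactly the $q$-types of $k$-tuples over $A$.

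Suppose that $\Delta$ is a finite set of colored formulas $\chi(\mathbf z;\mathbf u)$ such that two $k$-tuples have the same $q$-type over $A$ iff they agree on all these formulas for all $\mathbf u$ from $A$. Then by Lemma 2 we can take

$$\theta_{q,k}:=\bigwedge_{\chi\in\Delta}\ \forall\mathbf u\in A\ \big(\chi(\mathbf z;\mathbf u)\leftrightarrow\chi^\#(\mathbf u;\mathbf t_\chi)\big),$$

where $\mathbf t$ is the concatenation of the $\mathbf t_\chi$. For $q=0$, the atomic $\mathcal L$-formulas provide such a set $\Delta$. For $q>0$, the single formula $\exists w\,\theta_{q-1,k+1}(\mathbf z,w;\mathbf u)$ does, by the Fraïssé–Ehrenfeucht theorem. The claim follows by induction on $q$.

Call $\mathbf t\in A^d$ a *name* of an element $b$ if $\theta_{q,1}(b;\mathbf t)$ holds. Here $d$ is a constant. Let $B$ contain one element of each $q$-type over $A$. Every member of $B$ has a name, and no two share a name.

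For any indexed family of nonempty subsets of $A$, some $U\subseteq A$ meets at least a $1/(150\ln|A|)$ fraction of them in exactly one element [8, Lemma 10]. Apply this to the sets of first coordinates of the names of the members of $B$. We get a set $U_1$, and keep the members for which exactly one first coordinate lies in $U_1$. Next apply it to the sets of second coordinates of the names that begin with this first coordinate, and so on. After $d$ steps we have sets $U_1,\dots,U_d$ and a set $B'\subseteq B$ with

$$|B'|\ge|B|/(150\ln|A|)^d,$$

such that each $b\in B'$ has exactly one name in $U_1\times\dots\times U_d$.

Let $\gamma(a,b)$ say that $a$ occurs in a name of $b$ belonging to this product. This is a fixed colored formula. At most $d^d$ members of $B'$ give the same set $\{a:\gamma(a,b)\}$. Lemma 3 yields $|B'|=O(|A|^{1+\varepsilon/2})$, and the lemma follows. □

For a colored formula $\chi(v_1,\dots,v_r)$, let $N_\chi(m)$ be the number of relations on $\{1,\dots,m\}$ of the form

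$$\{(i_1,\dots,i_r):M\models\chi(a_{i_1},\dots,a_{i_r})\},$$

where $M$ is a coloring of a member of $\mathcal K$ and $a_1,\dots,a_m\in M$ are distinct.

**Lemma 6** *For every colored formula $\chi$ and every $\varepsilon>0$, $N_\chi(m)\le2^{O(m^{1+\varepsilon})}$.*

**Proof of the lemma.** We use induction on $r$, for all colored formulas and all $\varepsilon$ simultaneously. The case $r=1$ is trivial. Let $r\ge2$, assume $\varepsilon<1$, put $\delta=\varepsilon/r^2$, and let $m$ be large. Identify $V=\{a_1,\dots,a_m\}$ with $\{1,\dots,m\}$. We describe the relation on $V$ by its restriction to at most half of $V$, together with a few definable relations of arity $r-1$.

*Step 1: passing to half of the elements.* For $u,u'\in V$ and $i\le r$, let $D_i(u,u')$ consist of the tuples in $V^{r-1}$ for which inserting $u$ and inserting $u'$ at position $i$ give different values of $\chi$.

Choose $A\subseteq V$ by including each element independently with probability $m^{-\delta}$. Put $t=\lceil3m^{\delta(r-1)}\ln m\rceil$. If $D_i(u,u')$ contains $t$ tuples with pairwise disjoint sets of entries, then it misses $A^{r-1}$ with probability at most $m^{-3}$. By the union bound and Markov's inequality, we can fix $A$ so that $|A|\le2m^{1-\delta}$ and every such $D_i(u,u')$ meets $A^{r-1}$.

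Call $u,u'$ equivalent if all the sets $D_i(u,u')$ miss $A^{r-1}$. By Lemma 5 for the colored class, this equivalence relation has $O(m^{1-\delta^2})\le m/2$ classes. Choose a set $V^*$ of representatives, and write $u^*$ for the representative of $u$. Put $D_i(u)=D_i(u,u^*)$.

The relation on $V$ is determined by its restriction to $V^*$, the map $u\mapsto u^*$, and the $r$ relations

$$D_i=\{(u,\mathbf b):\mathbf b\in D_i(u)\}.$$

Indeed, replace the entries of a tuple by their representatives one at a time. The relations $D_i$ tell at which steps the truth value changes.

A *hitting set* of a family of tuples is a set containing an entry of each. The family $D_i(u)$ has no $t$ pairwise disjoint tuples. So the entries of a maximal disjoint subfamily form a hitting set $T_i(u)$ of size at most $\tau:=rt$.

*Step 2: lowering the arity.* Fix $i$. For $S\subseteq V$, let $Q_S(u)$ be the union of all inclusion-minimal hitting sets of $D_i(u)\cap S^{r-1}$ that have at most $r-1$ elements. Each of these can be found by repeatedly branching on the entries of a tuple not yet hit. Hence there are at most $(r-1)^{r-1}$ of them, and $|Q_S(u)|\le r^r$.

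For $U\subseteq V$, let $g_{S,U}(u)$ be the element of $Q_S(u)\cap U$ if there is exactly one, and let it be undefined otherwise. Both $D_i$ and $g_{S,U}$ are defined by fixed formulas, using $V,A,V^*,S,U$ as additional colors.

Say that $(S,U)$ *catches* $(u,\mathbf b)\in D_i$ if $g_{S,U}(u)$ is an entry of $\mathbf b$. Include each element of $V$ in $S$ with probability $1/(2\tau)$ and in $U$ with probability $1/2$, all independently. With probability at least $\frac12(2\tau)^{-(r-1)}$, the set $S$ contains all entries of $\mathbf b$ and no other element of $T_i(u)$.

In that case $T_i(u)\cap S$ is a hitting set of $D_i(u)\cap S^{r-1}$ consisting of entries of $\mathbf b$. It contains a minimal hitting set, which is nonempty because $\mathbf b$ must be hit. So $Q_S(u)$ contains an entry of $\mathbf b$. With probability at least $2^{-r^r}$, this entry is the only element of $Q_S(u)$ in $U$.

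Thus each member of $D_i$ is caught with probability $\Omega(\tau^{-(r-1)})$. As $|D_i|\le m^r$, some $O(\tau^{r-1}\log m)$ pairs $(S,U)$ catch all of them. Therefore $D_i$ is a union of $O(\tau^{r-1}\log m)$ sets of the form

$$\{(u,\mathbf b)\in D_i:\ b_j=g_{S,U}(u)\}.$$

Such a set is determined by $j$, the partial function $g_{S,U}$, and the projection that omits $b_j$. There are at most $(m+1)^m$ partial functions on $V$. The projection has arity $r-1$ and is defined by a fixed colored formula. By induction there are $2^{O(m^{1+\delta})}$ possibilities for it.

The map $u\mapsto u^*$ and all the $D_i$ can therefore be specified by

$$O(\tau^{r-1}m^{1+\delta}\log m)=O\big(m^{1+\delta((r-1)^2+1)}\log^rm\big)=O(m^{1+\varepsilon})$$

bits. Hence $N_\chi(m)\le2^{O(m^{1+\varepsilon})}\max_{m'\le m/2}N_\chi(m')$. Iterating this inequality proves the lemma. □

Now let $\mathbf a$ be an $m$-tuple in $M\in\mathcal K$, and let $A_0$ be the set of its entries. Obtain $A_{i+1}$ from $A_i$ by adding one element of each $q$-type over $A_i$. (A related selection of witnesses, for a fixed formula, appears in [9].) Applying Lemma 5 $q$ times with a sufficiently small exponent gives $|A_q|=O(m^{1+\varepsilon})$.

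Take any formula of rank at most $q$, evaluated at $\mathbf a$. If a subformula $\exists w\,\psi$ holds with its free variables in $A_{i-1}$, then it has a witness in $A_i$. By induction on subformulas, the truth value is unchanged when the quantifiers at nesting depth $i$ are restricted to $A_i$, for $i=1,\dots,q$.

So the $q$-type of $\mathbf a$ is determined by the substructure on $A_q$, the subsets $A_i$, and the positions of the entries of $\mathbf a$. Apply Lemma 6 to each relation symbol of $\mathcal L$. This leaves $2^{O(m^{(1+\varepsilon)^2})}$ possibilities in all. As $\varepsilon$ is arbitrary, Theorem 4 follows. □

## 4 Almost linearly many examples suffice over monadically dependent classes

**Theorem 7** *Let $\mathcal K$ be monadically dependent. For every $q$ and $\varepsilon>0$ there is a constant $c$ such that, for all $M\in\mathcal K$ and $n,s\ge2$, the class $\mathcal C=\mathcal C_{\Phi_{n,s,q}}(M)$ satisfies*

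$$VC(\mathcal C)\le c\,(s^{1+\varepsilon}+s\log n),\qquad VC^*(\mathcal C)\le c\,n(ns)^\varepsilon.$$

**Proof.** Fix a small $\delta>0$. We first show that for $\ell,m\ge1$, the number $N$ of $q$-types of $\ell$-tuples over a set $A\subseteq M$ with at most $m$ elements satisfies

$$\log N=O\big(\ell(\ell+m)^\delta\big).\tag{1}$$

Put $h=\lceil m/\ell\rceil$. List the elements of $A$, and append $h$ tuples, each chosen from a set of representatives of the $N$ types. The resulting $N^h$ tuples have different $q$-types and length at most $2h\ell$. Theorem 4 gives $h\log N=O((h\ell)^{1+\delta})$. Since $h\ell\le\ell+m$, this proves (1).

Suppose that $\mathcal C$ shatters $d\ge1$ instances. A formula in $\Phi_{n,s,q}$ reads at most $s$ coordinates of each instance and has at most $s$ parameters. The subset it selects therefore depends only on the $q$-type of its parameters over a set of at most $ds$ elements. Summing over the formulas and using (1), we get

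$$d=O\big(s\log(ns)+s(ds)^\delta\big).$$

Hence $d=O(s\log(ns))$ or $d=O(s^{(1+\delta)/(1-\delta)})$. For small $\delta$ this gives the first bound.

Now suppose that the instances realize all $2^d$ membership patterns on $d$ concepts. The pattern of an instance depends only on its $q$-type over the at most $ds$ parameters involved. By (1), $d=O(n(nds)^\delta)$. For small $\delta$ this gives the second bound. □

Lemma 1 and the bounds on sample size quoted in Section 2 now give the gap for PAC learning.

**Corollary 8** *Let $\mathcal K$ be hereditary, and suppose that every single formula is easy for PAC learning over $\mathcal K$. Then for every $q$ and $\varepsilon>0$, and for fixed accuracy and confidence, $\Phi_{n,s,q}$ can be learned over $\mathcal K$ from $O(s^{1+\varepsilon}+s\log n)$ examples.* □

## 5 Almost linearly many equivalence queries suffice over monadically stable classes

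**Theorem 9** *Let $\mathcal K$ be monadically stable. For every $q$ and $\varepsilon>0$ there is a constant $c$ such that, for all $M\in\mathcal K$ and $n,s\ge2$, the class $\mathcal C_{\Phi_{n,s,q}}(M)$ can be learned with at most*

$$c\,(s^{1+\varepsilon}+s\log n)$$

*equivalence queries. Each query is a majority vote of at most $c\,n(ns)^\varepsilon$ members of the class.*

As majority has Boolean formulas of polynomial size, the queries are themselves defined by formulas of rank at most $q$ and of size polynomial in $n$ and $s$.

**Proof.** We begin by reducing the theorem to a bound on $\pi_t$. Hanneke, Livni and Moran [17] showed that sparse majority votes suffice for online learning. The form needed here has a short direct proof.

**Lemma 10** *If $\pi_T(\mathcal C)<(8/7)^T$, then $\mathcal C$ can be learned with at most $T$ equivalence queries, each a majority vote of $O(VC^*(\mathcal C)+1)$ members of $\mathcal C$.*

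**Proof of the lemma.** A counter $t$ runs from $T$ down to 1. Let $\mathcal V$ be the set of concepts consistent with the counterexamples received so far. Take a tree of depth $t-1$ attaining $\pi_{t-1}(\mathcal V)$, and let $\mathcal S\subseteq\mathcal V$ contain one concept for each leaf reached. Then $|\mathcal S|\ge\pi_t(\mathcal V)/2$.

By the theorem of Vapnik and Chervonenkis [24], there is a multiset of $O(VC^*(\mathcal C)+1)$ members of $\mathcal S$ in which, for every instance, the fraction of concepts containing it is within $1/4$ of the fraction in $\mathcal S$. Query the majority vote $H$ of this multiset. On every instance, at least a quarter of $\mathcal S$ agrees with $H$.

Given a counterexample, split $\mathcal V$ into the concepts $\mathcal V''$ that agree with $H$ on it and the remaining concepts $\mathcal V'$. Then $\pi_{t-1}(\mathcal V'')\ge|\mathcal S|/4\ge\pi_t(\mathcal V)/8$. Placing the counterexample at the root of a tree shows that

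$$\pi_{t-1}(\mathcal V')+\pi_{t-1}(\mathcal V'')\le\pi_t(\mathcal V).$$

So the new set $\mathcal V'$ of consistent concepts has $\pi_{t-1}(\mathcal V')\le\frac78\pi_t(\mathcal V)$. It always contains the target. Thus $T$ counterexamples would give $1\le(7/8)^T\pi_T(\mathcal C)$, a contradiction. □

To bound $\pi_t$ we need a condition under which two parameter tuples classify an instance in the same way. It must not depend on the lengths of the tuples. We derive it from forking independence. The connection between independence and distance in monadically stable structures is developed in [21], and separators of bounded size are used to count types in [20, 11].

Let $N\models Th(\mathcal K)$ and let $B\prec N$ be an elementary substructure. Write $\mathbf a\perp_B\mathbf b$ if every formula over $B\cup\mathbf b$ that holds of $\mathbf a$ also holds of some tuple from $B$. By stability, this is nonforking independence over $B$. We use its standard properties [23, Chapter 8]: symmetry, monotonicity, base monotonicity, transitivity, finite character and *stationarity*. The last says that if $\mathbf a\perp_B\mathbf b$, then the complete types of $\mathbf a$ and of $\mathbf b$ over $B$ determine that of $\mathbf{ab}$.

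Monadic dependence adds the following *dichotomy* (Shelah [22]; see [5, Theorem 1.1]). If $\mathbf a\perp_B\mathbf b$ and $c$ is any element, then $\mathbf ac\perp_B\mathbf b$ or $\mathbf a\perp_B\mathbf bc$. The next lemma records three familiar consequences (compare [2]).

**Lemma 11**

*(a) If $c_0,\dots,c_t$ are elements, $t\ge1$ and $c_0\perp_Bc_t$, then $c_i\perp_Bc_{i+1}$ for some $i<t$.*

*(b) If $B\prec B'\prec N$ and $u\perp_Bv$, then $u\perp_{B'}v$.*

*(c) If $a_i\perp_Bb_j$ for all $i,j$, then $\mathbf a\perp_B\mathbf b$.*

**Proof of the lemma.** For (a), use the dichotomy to put $c_1,\dots,c_{t-1}$ successively on the side of $c_0$ or on the side of $c_t$. Some consecutive pair is separated.

For (b), distribute any finite tuple $\mathbf c$ from $B'$ between the two sides in the same way. By base monotonicity, $u$ and $v$ are independent over $B\cup\mathbf c$. Finite character gives independence over $B'$.

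For (c), suppose that $\mathbf a\perp_B\mathbf b$ and $\mathbf a\perp_Bc$. By the dichotomy, $\mathbf a\perp_B\mathbf bc$ or $\mathbf ac\perp_B\mathbf b$. In the second case $\mathbf a$ and $\mathbf b$ are independent over $B\cup\{c\}$, so $\mathbf a\perp_B\mathbf bc$ again, by transitivity. Induction and symmetry finish the proof. □

We now give a finite version of independence. Fix a list $\rho_1,\rho_2,\dots$ of *requirements* on elements $u,v,z_1,z_2,\dots$, where each $\rho_j$ has one of the forms

$$\exists w\,\psi_j(w,z_1,\dots,z_{j-1})\ \to\ \psi_j(z_j,z_1,\dots,z_{j-1}),\tag{I}$$

$$\psi_j(u,v,z_1,\dots,z_{j-1})\ \to\ \psi_j(z_j,v,z_1,\dots,z_{j-1}).\tag{II}$$

Choose the list so that every $\mathcal L$-formula in $w$ and finitely many $z_i$ occurs in form (I), and every $\mathcal L$-formula in $u,v$ and finitely many $z_i$ occurs in form (II). A *$k$-certificate* for $(u,v)$ is a tuple $(z_1,\dots,z_k)$ satisfying $\rho_1,\dots,\rho_k$.

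If an infinite sequence in $N$ satisfies all requirements, then its range $B$ is an elementary substructure by the Tarski–Vaught test, and $u\perp_Bv$. Conversely, if $B\prec N$ and $u\perp_Bv$, then certificates of every length can be chosen in $B$ term by term.

For a finite set $W\subseteq M$, define a graph $G_k(W)$ on $M$. The elements of $W$ are isolated. Distinct $u,v\notin W$ are adjacent unless $(u,v)$ or $(v,u)$ has a $k$-certificate in $W$. The existence of such a certificate is a finite disjunction. So adjacency is defined by a formula over $W$ whose rank is bounded in terms of $k$ alone.

An increasing sequence of finite sets $W_0\subseteq W_1\subseteq\cdots$ is a *$p$-chain* if each $W_{i+1}$ meets every $p$-type of elements over $W_i$.

Let $W_0\subseteq\dots\subseteq W_k$ be a $k$-chain in a member of $\mathcal K$. Two tuples $\mathbf a,\mathbf a'$ of the same length are *$(R,p)$-similar* if their positions can be partitioned into blocks so that

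- in each of the two tuples, entries from different blocks have distance greater than $R$ in $G_k(W_0)$, and
- $\mathbf a_J\equiv^p_{W_k}\mathbf a'_J$ for every block $J$.

**Lemma 12** *There is a $k\ge1$ such that, for every $k$-chain $W_0\subseteq\dots\subseteq W_k$ in a member of $\mathcal K$, any two $(1,k)$-similar tuples satisfy the same atomic formulas.*

**Proof of the lemma.** Otherwise take a counterexample for each $k$. By passing to subtuples we may bound their length by the largest arity. Form a nonprincipal ultraproduct $N$. For almost all $k$, the length, the partition and the distinguishing atomic formula are the same. We get tuples $\mathbf a,\mathbf a'$ in $N$ that differ on an atomic formula.

Let $W_i^*$ be the ultraproduct of the sets $W_i$, and put $B=\bigcup_iW_i^*$. The chain condition and the Tarski–Vaught test give $B\prec N$. For each block $J$, the tuples $\mathbf a_J$ and $\mathbf a'_J$ have the same complete type over $B$.

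Let $u,v$ be entries of $\mathbf a$ from different blocks. If one of them lies in $W_0^*$, then $u\perp_Bv$ trivially. Otherwise, after possibly exchanging them, $(u,v)$ has a $k$-certificate in $W_0$ for almost all $k$. These give an infinite sequence in $W_0^*$ satisfying all requirements. Its range is an elementary substructure contained in $B$, so $u\perp_Bv$ by Lemma 11(b).

By Lemma 11(c), each block of $\mathbf a$ is independent over $B$ from the union of the others. The same holds for $\mathbf a'$. By stationarity, $\mathbf a$ and $\mathbf a'$ have the same type, a contradiction. □

Fix this $k$. The next lemma is a locality statement in the style of Gaifman [14]. We prove it because its radius and rank must both be independent of the length of the tuples.

**Lemma 13** *For every $q$ there is an $R$ such that, for every $k$-chain as above, any two $(R,R)$-similar tuples have the same $q$-type.*

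**Proof of the lemma.** For $q=0$, take $R$ at least $k$ and at least the rank of the adjacency formula, and use Lemma 12. We show that if such an $R$ works for $q$, then $5R$ works for $q+1$. Distance at most $t$ can be expressed over $W_k$ with rank at most $t+R$.

Let $\mathbf a,\mathbf a'$ be $(5R,5R)$-similar and let $c$ be an element. By symmetry, it suffices to find $c'$ such that $\mathbf ac$ and $\mathbf a'c'$ are $(R,R)$-similar.

*Case 1: $c$ is within distance $R$ of an entry in some block $J$.* Choose $c'$ with $\mathbf a_Jc\equiv_{W_k}^{5R-1}\mathbf a'_Jc'$. Then $c'$ is within distance $R$ of the corresponding entry of $\mathbf a'$. Both new elements have distance greater than $4R$ from the other blocks, so the new position can be added to $J$.

*Case 2: $c$ has distance greater than $R$ from all entries of $\mathbf a$.* Let $P$ be the $R$-type of $c$ over $W_k$. It suffices to find $c'\in P$ at distance greater than $R$ from all entries of $\mathbf a'$, for then the new position can form a block of its own. Suppose that there is no such $c'$.

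Let $\Gamma$ be the graph on $P$ that joins elements at distance at most $2R$. Let $P_i$ and $P'_i$ consist of the elements of $P$ within distance $R$ of $a_i$ and of $a'_i$, respectively. These sets are cliques of $\Gamma$, and $\bigcup_iP'_i=P$ by assumption. Each of the following statements has rank at most $5R$ over $W_k$:

1. $P_i$ is nonempty.
2. Some element of $P_i$ is within distance $2R$ of some element of $P_j$.
3. Every element of $P$ within distance $3R$ of $\mathbf a_J$ is within distance $R$ of $\mathbf a_J$.

Each has the same truth value as its counterpart for $\mathbf a'$. For statement 2 with $i,j$ in different blocks, this is because both are false. All the other statements concern a single block.

By statements 1 and 2, the subgraphs of $\Gamma$ induced on $\bigcup_iP_i$ and on $\bigcup_iP'_i=P$ have the same finite number of components. Statement 3 is true for $\mathbf a'$, since every element of $P$ is within distance $R$ of some block of $\mathbf a'$, and different blocks are more than $5R$ apart. So it is true for $\mathbf a$, which makes $\bigcup_iP_i$ a union of components of $\Gamma$. It has as many components as $\Gamma$, and so it equals $P$. But it does not contain $c$, a contradiction. □

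Fix $R$ for the rank $q$ of the theorem.

**Lemma 14** *There is a $K\ge1$ such that, for every finite $W\subseteq M\in\mathcal K$, if $u,v\notin W$ and $(u,v)$ has a $K$-certificate in $W$, then $u$ and $v$ have distance greater than $R$ in $G_k(W)$.*

**Proof of the lemma.** Otherwise take, for each $K$, a counterexample with a path $u=c_0,\dots,c_t=v$, where $t\le R$. Form a nonprincipal ultraproduct; the value of $t$ is the same for almost all $K$. The certificates give an infinite sequence $z_1,z_2,\dots$ with range $B$ such that $c_0\perp_Bc_t$.

If $t=0$, this forces $c_0=z_j$ for some $j$. Then $u\in W$ for almost all $K$, which is false. If $t\ge1$, Lemma 11(a) gives $c_i\perp_Bc_{i+1}$ for some $i$. This pair has a $k$-certificate $(z_{j_1},\dots,z_{j_k})$. By Łoś's theorem the same holds for almost all $K$, contradicting the adjacency of $c_i$ and $c_{i+1}$. □

Together, Lemmas 13 and 14 give the condition we were looking for.

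> $(*)$ Let $W_0\subseteq\dots\subseteq W_k$ be a $k$-chain and let $\mathbf b\equiv^R_{W_k}\mathbf b'$. If all pairs $(b_i,a_j)$ and $(b'_i,a_j)$ have $K$-certificates in $W_0$, then $\mathbf{ab}\equiv^q\mathbf{ab}'$.

To see this, use three blocks. The first consists of the positions with entries in $W_0$; these positions and entries are the same in both tuples. The second consists of the remaining positions of $\mathbf a$, and the third of the remaining positions of $\mathbf b$. The tuples are then $(R,R)$-similar by Lemma 14, so Lemma 13 applies.

**Lemma 15** *Let $\varphi$ have rank at most $q$, $n\ge1$ variables and $\ell\ge1$ parameters. For all $M\in\mathcal K$ and $t\ge1$,*

$$\log\pi_t(\mathcal C_{\{\varphi\}}(M))=O\big(\ell^{1+\varepsilon}+\ell\log(tn+1)\big).$$

*The constant depends only on $\mathcal K$, $q$ and $\varepsilon$, and not on $\varphi$.*

**Proof of the lemma.** Along the path of a concept through an instance tree we build a chain to which $(*)$ applies. We then show that a short record of this construction determines the path.

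*The chain.* Put $h=K+k$. Choose $p\ge k$ at least as large as the ranks of $\psi_1,\dots,\psi_K$. For a requirement $\rho_j$ of form (II) with $j\le K$, and a nonempty $P\subseteq M$, let $\lambda_j(P)$ be the Littlestone dimension of the class of sets

$$\{(v,z_1,\dots,z_{j-1}):M\models\psi_j(u,v,z_1,\dots,z_{j-1})\},\qquad u\in P.$$

By stability, these dimensions are bounded by a constant $D$. For every nonempty $P$, fix a nonempty $P^\circ\subseteq P$ of size at most $K2^D$ with $\lambda_j(P^\circ)=\lambda_j(P)$ for all these $j$. For this it suffices to take one element for each leaf of a tree witnessing each dimension.

We maintain sets $Z_0,\dots,Z_h$. To *close* them, go through $i=0,\dots,h-1$ in order, and add to $Z_{i+1}$ the set $Z_i$ and the sets $P^\circ$ for all $p$-types $P$ of elements over $Z_i$. The result is a $p$-chain. We start by closing the empty sets. To *insert* an element, add it to $Z_0$ and close again.

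We also list the elements of $Z_h$ in order of arrival, breaking ties by a fixed linear order of $M$. The chain and the list depend only on the sequence of inserted elements.

The partition of $M$ into $p$-types over $Z_i$ is only refined as time passes. If it finally has $N$ classes, then fewer than $2N$ different classes occur at all. So $|Z_{i+1}|\le|Z_i|+O(N)$. Applying Lemma 5 at each of the $h$ levels shows that after $m$ insertions

$$|Z_h|=O((m+1)^{1+\delta})\tag{2}$$

for every fixed $\delta>0$.

*The potential.* For an element $b$, let $P_i(b)$ be its current $p$-type over $Z_i$. Put

$$\Lambda(b)=\sum_j\lambda_j(P_{j-1}(b)),$$

where the sum is over the requirements of form (II) with $j\le K$. This is an integer between $0$ and $KD$, and it never increases. We claim that *if $(b,a)$ has no $K$-certificate in $Z_K$, then inserting $a$ decreases $\Lambda(b)$.*

Try to build a certificate by choosing $z_j\in Z_j$ for $j=1,\dots,K$ in turn. A requirement of form (I) can always be met, as we have a $p$-chain. So the attempt fails at some $\rho_j$ of form (II). Write $\mathbf z=(z_1,\dots,z_{j-1})$ and $P=P_{j-1}(b)$. The formula $\psi_j(u,a,\mathbf z)$ holds for $u=b$ and fails for all $u\in Z_j$, in particular on $P^\circ$.

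After the insertion, $a$ and $\mathbf z$ lie in $Z_{j-1}$. Hence this formula holds on the whole of the new type $P'\subseteq P$ of $b$ over $Z_{j-1}$. If $\lambda_j(P')=\lambda_j(P)$, then a root labelled $(a,\mathbf z)$, placed above witnessing trees for $P^\circ$ and $P'$, would give $\lambda_j(P)\ge\lambda_j(P)+1$. So $\lambda_j(P')<\lambda_j(P)$, which proves the claim.

*The record.* Fix an instance tree of depth $t$. For a parameter tuple $\mathbf b$, start with the initial chain and follow the path of its concept. At a node labelled $\mathbf a$, as long as some pair $(b_i,a_j)$ has no $K$-certificate in $Z_K$, take the first such pair and insert $a_j$. By the claim, there are at most $KD\ell$ insertions along the whole path.

The *record* of $\mathbf b$ consists of

- the sequence of pairs (depth, $j$) describing the insertions, and
- the $R$-type of the tuple formed by $\mathbf b$ followed by the final list of $Z_h$.

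There are at most $(tn+1)^{KD\ell}$ possibilities for the first part. By (2), the tuple in the second part has length $O(\ell^{1+\delta})$. For small $\delta$, Theorem 4 leaves $2^{O(\ell^{1+\varepsilon})}$ possibilities for its type.

It remains to show that tuples $\mathbf b,\mathbf b'$ with the same record reach the same leaf. Suppose that both reach a node labelled $\mathbf a$. They have seen the same labels so far, and so they make the same insertions up to and including this node. After these insertions they have the same chain $Z_0\subseteq\dots\subseteq Z_h$ and the same list.

This list is an initial segment of both final lists, so the second part of the record gives $\mathbf b\equiv^R_{Z_h}\mathbf b'$. All pairs $(b_i,a_j)$ and $(b'_i,a_j)$ now have $K$-certificates in $Z_K$. Applying $(*)$ with $W_i=Z_{K+i}$ gives $M\models\varphi(\mathbf a;\mathbf b)\leftrightarrow\varphi(\mathbf a;\mathbf b')$. Thus both tuples move to the same child. By induction they reach the same leaf, and the number of leaves reached is at most the number of records. □

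To complete the proof of Theorem 9, let $\mathcal C=\mathcal C_{\Phi_{n,s,q}}(M)$. Each of its $2^{O(s\log(ns))}$ formulas uses at most $s$ variables and at most $s$ parameters. The function $\pi_T$ is subadditive under unions of classes, so Lemma 15 gives

$$\log\pi_T(\mathcal C)=O\big(s\log(ns)+s^{1+\varepsilon}+s\log(Ts+1)\big).$$

For $T=\lceil c'(s^{1+\varepsilon}+s\log n)\rceil$ with a sufficiently large constant $c'$, this is less than $T\log(8/7)$. Lemma 10 and the bound on $VC^*(\mathcal C)$ in Theorem 7 finish the proof. □

Since the Littlestone dimension bounds the number of queries from below, Lemma 1 gives the gap for equivalence queries.

**Corollary 16** *Let $\mathcal K$ be hereditary, and suppose that every single formula is easy for learning with equivalence queries over $\mathcal K$, with arbitrary hypotheses allowed. Then for every $q$ and $\varepsilon>0$, the class $\Phi_{n,s,q}$ can be learned over $\mathcal K$ with $O(s^{1+\varepsilon}+s\log n)$ equivalence queries, using hypotheses of rank at most $q$ and of size polynomial in $n$ and $s$.* □
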